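\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,geometry,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wtau}{\widetilde{\tau}}
\newcommand{\eqdef}{\coloneqq}

\title{\bf Asynchronous SGD Without the Maximum Delay:\\ Tight Rates for Constant Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asynchronous SGD with a constant stepsize on smooth non-convex problems with heterogeneous workers. Under arbitrary delays, the known guarantees either deteriorate with the maximum delay or assume bounded gradients. We show that neither is necessary. In the {\tt AsGrad} framework of Islamov, Safaryan and Alistarh, a stepsize of order $1/(L\tau_C)$ suffices, where $\tau_C$ is the number of jobs running at once, and the gradient bound can be replaced by the heterogeneity level $\zeta$. For homogeneous data, unmodified asynchronous SGD therefore converges at the rate $\cO(\tau_C/T+\sigma/\sqrt T)$, previously obtained by discarding or down-weighting stale gradients. For heterogeneous data and $\tau_C=n$ workers, shuffled job assignment attains $\cO(n/T+\sigma/\sqrt T+(n\zeta/T)^{2/3})$. We prove a matching lower bound for every constant stepsize and every rule for choosing the next worker. We also determine the exact worst-case rate of random assignment.
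\end{abstract}

\section{Introduction}

Large models are trained by many workers that compute stochastic gradients in parallel. A synchronous method proceeds at the pace of the slowest of them. Asynchronous SGD avoids the wait by applying each gradient on arrival, even though the model may have changed many times since the computation began.

The {\tt AsGrad} framework \cite{asgrad} analyzes many versions of this method at once, for workers that hold different data. It offers two guarantees. The first requires a stepsize $\gamma\lesssim 1/(L\sqrt{\tau_{\max}\tau_C})$, where $\tau_{\max}$ is the maximum delay and $\tau_C$ is the number of concurrent jobs, so one very late gradient slows down the whole run. The second allows $\gamma\lesssim1/(L\tau_C)$, but assumes that all gradients are bounded by some $G$ and incurs an error $L^2\gamma^2\tau_C^2G^2$. This excludes even quadratic losses. The same alternative appears in \cite{ksj}, and it has motivated delay-adaptive stepsizes \cite{ksj,mbew} and, more recently, clipping \cite{clip}.

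We show that the alternative comes from the analysis rather than from the algorithm. Divide time into blocks of length about $1/(L\gamma)$, and call a gradient late if it stays in flight for a whole block. Fewer than $\tau_C$ late gradients arrive in any block, and fewer than $\tau_C$ originate in any block. The harm done by a late gradient can therefore be charged to the progress made in the two blocks where it originates and arrives. The time between them plays no role.

\subsection{Contributions}

\begin{itemize}
\item We prove the main guarantee of \cite{asgrad} without bounded gradients (Theorem~\ref{th:assign}). The constant $G$ is replaced by the heterogeneity level $\zeta\le2G$, the delay variance term disappears, and $\tau_{\max}$ enters neither the stepsize nor the rate. This improves the rates of pure, random and shuffled asynchronous SGD (Table~\ref{tab:rates}) and of the variants with waiting.

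\item We prove matching lower bounds (Theorem~\ref{th:lower}). The rate of random assignment is tight. When $n\le\tau_C$, shuffled assignment is optimal among all rules for choosing the next worker, including adaptive ones.

\item With no bound on heterogeneity, we enlarge the admissible stepsize from order $1/(L\tau_C^{1/2}\tau_{\max}^{1/2})$ to order $1/(L\tau_C^{2/3}\tau_{\max}^{1/3})$ (Theorem~\ref{th:receive}). This threshold is sharp (Theorem~\ref{th:threshold}).

\item The analysis extends to delays that depend on the sampled data, assuming only a moment bound on the noise (Proposition~\ref{prop:dependent}).
\end{itemize}

\section{Related Works}

\subsection{Asynchronous SGD}

For constant stepsizes, the linear dependence on $\tau_{\max}$ in \cite{sk} was reduced to $\sqrt{\tau_{\max}\tau_C}$ by Koloskova, Stich and Jaggi \cite{ksj}. The dependence vanishes under bounded gradients \cite{ksj,mbew,asgrad}. To our knowledge, these remain the best guarantees for the unmodified method under arbitrary delays; see \cite[Table~1]{clip}. Queueing analyses \cite{queue,networks} use a probabilistic model of the computation times, which we do not assume.

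Other works remove $\tau_{\max}$ by changing the algorithm. For homogeneous data, one can discard stale gradients \cite{picky,ringmaster}, shrink their stepsizes \cite{ksj,mbew}, or discount them inside a momentum buffer \cite{ordered}. With heterogeneous data, such weighting favors the fast workers. The closest result to ours is by Erickson and Johansson \cite{clip}, who combine random assignment with clipping. Under sub-Weibull noise they reach $\EE\|\nabla f\|\le\varepsilon$ in
\[
\widetilde{\cO}\left(\frac{\sigma^2+\zeta^2}{\varepsilon^4}+\frac{(\sigma+\zeta)\tau_C}{\varepsilon^3}+\frac{\tau_C}{\varepsilon^2}\right)
\]
iterations. We remove the term $\sigma\tau_C/\varepsilon^3$ and the logarithmic factors, need only bounded variance, and do not clip. They also prove high-probability bounds, which we do not pursue. Methods that store a gradient for each worker \cite{dude,ringleader} avoid $\zeta$ altogether. They lie outside the framework, and our lower bounds do not apply to them.

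Two known lower bounds involve $\tau_{\max}$, and both are consistent with our results. Attia, Gaash and Koren \cite{agk} use a burst of gradients computed at the initial point, so their concurrency is of order $\tau_{\max}$. We borrow this burst for one term of Theorem~\ref{th:lower}. The slowdown in \cite{adk} concerns the iterate that follows a stale update, whereas we bound the gradient at a random iterate.

\subsection{SGD with Arbitrary Data Ordering}

Random reshuffling for non-convex problems is analyzed in \cite{rr}. Blocks of length $\Theta(1/(L\gamma))$ and the sequence correlation come from \cite{correlated,incremental}, and were brought to asynchronous methods in \cite{asgrad}. We use both. We also use the observation of \cite{ksj,mbew} that assigned and received gradients differ only by those in flight. A count of the slow jobs that finish in a given window appears in \cite{adk}. Our new step is to count late jobs at both of their endpoints, which bounds their total effect by the operator norm of a matrix.

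\section{Setup}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big[f(x)\eqdef\frac1n\sum_{i=1}^nf_i(x)\Big],
\end{equation}
where $f_i$ is the loss of worker $i\in[n]$. We assume $f^*\eqdef\inf f>-\infty$, fix a starting point $x_0$, and write $F_0\eqdef f(x_0)-f^*$ and $h_i\eqdef\nabla f_i-\nabla f$. Note that $\sum_ih_i\equiv0$.

\begin{table}[t]
\centering
\caption{Bounds on $\EE\|\nabla f(\hat x_T)\|^2$ for constant stepsizes, up to absolute constants, with $\Lambda\eqdef LF_0/T$. Every row has the additional term $\sqrt{\Lambda\sigma^2}$. BG means that $\|\nabla f_i\|\le G$ is assumed. The lower bound applies when it is below the trivial level $LF_0$.}
\label{tab:rates}
\smallskip
\small
\begin{tabular}{llcl}
\toprule
Method & Reference & BG & Rate\\
\midrule
Pure & \cite{asgrad} & No & $\Lambda\sqrt{\tau_{\max}\tau_C}+\zeta^2$\\
 & \cite{asgrad} & Yes & $\Lambda\tau_C+(\Lambda\tau_CG)^{2/3}+\zeta^2$\\
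 & Prop.~\ref{prop:pure} & No & $\Lambda\tau_C+\zeta^2$\\
\midrule
Random & \cite{ksj} & No & $\Lambda\sqrt{\tau_{\max}\tau_C}+\sqrt{\Lambda\zeta^2}+(\Lambda\tau_C\zeta)^{2/3}$\\
 & \cite{ksj,asgrad} & Yes & $\Lambda\tau_C+\sqrt{\Lambda\zeta^2}+(\Lambda\tau_CG)^{2/3}$\\
 & Prop.~\ref{prop:random} & No & $\Lambda\tau_C+\sqrt{\Lambda\zeta^2}+(\Lambda\tau_C\zeta)^{2/3}$\\
\midrule
Shuffled, $\tau_C=n$ & \cite{asgrad} & Yes & $\Lambda n+(\Lambda\sqrt n\zeta)^{2/3}+(\Lambda nG)^{2/3}$\\
 & Prop.~\ref{prop:shuffled} & No & $\Lambda n+(\Lambda n\zeta)^{2/3}$\\
\midrule
Lower bound & Thm.~\ref{th:lower} & No & $\Lambda\tau_C+(\Lambda\tau_C\zeta)^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Algorithmic Framework}

Algorithm~\ref{alg} is the {\tt AsGrad} scheme, written so that a step may assign any number of jobs. Jobs are numbered in order of assignment. Job $j$ is assigned at step $s_j$ to worker $w_j$, and asks for a stochastic gradient of $f_{w_j}$ at $x_{\alpha_j}$, where $\alpha_j\le s_j$. It is \emph{active} from its assignment until it is received.

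\begin{algorithm}[h]
\caption{General asynchronous SGD}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\R^d$, stepsize $\gamma>0$
\For{$t=0,\dots,T-1$}
\State the server assigns the jobs $j$ with $s_j=t$ \label{line:assign}
\State one active job is received; call its worker $i_t$ and its model index $\pi_t$
\State $x_{t+1}=x_t-\gamma\big(\nabla f_{i_t}(x_{\pi_t})+e_t\big)$, where $e_t$ is the noise of that job
\EndFor
\end{algorithmic}
\end{algorithm}

The timetable $(s_j,\alpha_j)_j$ is deterministic and leaves an active job at every step, as in all the methods of \cite{asgrad}. The workers $w_j$ and the order of arrival may be random and adaptive. A job may remain active forever.

\subsection{Special Cases}

A \emph{standard rule} assigns $\tau_C$ initial jobs at step $0$ and one job at each later step, always at the current model. It may choose the workers in any way. The first three methods below are standard rules, with arbitrary workers for the initial jobs.

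\paragraph{Pure Asynchronous SGD.} The new job goes to the worker that has just finished.

\paragraph{Random Asynchronous SGD \cite{ksj}.} Each new worker is drawn uniformly from $[n]$, independently of the past.

\paragraph{Shuffled Asynchronous SGD \cite{asgrad}.} The workers follow a concatenation of permutations of $[n]$. These may be drawn afresh, drawn once, or fixed.

\paragraph{Variants with waiting \cite{fedbuff,asgrad}.} After $\tau_C\ge b$ initial jobs, the server assigns $b$ jobs at the current model at each of the steps $b,2b,\dots$. With random workers, this is FedBuff with one local step.

\section{Convergence Theory}

\subsection{Theoretical assumptions}

\begin{assumption}\label{as:smooth}
Each $f_i$ is differentiable and $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{as:noise}
The vectors $e_0,e_1,\dots$ form a martingale difference sequence, and $\EE\|e_t\|^2\le\sigma^2$.
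\end{assumption}

This holds for an unbiased oracle with variance at most $\sigma^2$ and a fresh sample for each job, provided that the schedule does not depend on the samples of jobs not yet received. Proposition~\ref{prop:dependent} removes that proviso.

\begin{assumption}\label{as:het}
$\|h_i(x)\|\le\zeta$ for all $i$ and $x$.
\end{assumption}

A gradient bound $\|\nabla f_i\|\le G$ implies Assumption~\ref{as:het} with $\zeta=2G$. For homogeneous data, $\zeta=0$ however large the gradients are.

\subsection{Notation}

\begin{definition}
The \emph{concurrency} $\tau_C$ is the largest number of jobs active after line~\ref{line:assign} of Algorithm~\ref{alg}. The largest \emph{assignment delay} is $\wtau_{\max}\eqdef\max_j(s_j-\alpha_j)$. We write $\tau_{\max}$ for a deterministic upper bound on the delays $t-\pi_t$, with the convention $\tau_{\max}\ge\tau_C-1$.
\end{definition}

The convention is automatic if some $\tau_C$ simultaneously active jobs are all received. The server controls $\wtau_{\max}$, which is zero in all the special cases above.

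\begin{definition}[Sequence correlations \cite{incremental,asgrad}]
For an integer $\tau\ge1$, let $K\eqdef\lceil T/\tau\rceil$ and define the blocks $I_k\eqdef\{k\tau,\dots,\min\{(k+1)\tau,T\}-1\}$ for $0\le k<K$. Set
\[
\sigma_{k,\tau}^2\eqdef\max_{s\in I_k}\EE\Big\|\sum_{t=k\tau}^sh_{i_t}(x_{k\tau})\Big\|^2,\qquad
\widetilde\sigma_{k,\tau}^2\eqdef\max_{s\in I_k}\EE\Big\|\sum_{j:\,k\tau\le s_j\le s}h_{w_j}(x_{k\tau})\Big\|^2,
\]
and let $\Phi\eqdef\frac1K\sum_k\sigma_{k,\tau}^2$ and $\widetilde\Phi\eqdef\frac1K\sum_k\widetilde\sigma_{k,\tau}^2$.
\end{definition}

In \cite{asgrad}, $\Phi$ and $\widetilde\Phi$ also contain a delay variance, which we do not need. We start the assigning sequence at step $0$, so it includes the initial jobs. Throughout, $\hat x_T$ is drawn uniformly from $x_0,\dots,x_{T-1}$, and $\cO$ and $\Omega$ hide only absolute constants. We call $\tau$ a \emph{period} for $\gamma$ if
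\begin{equation}\label{eq:period}
\tfrac1{60}\le L\gamma\tau\le\tfrac1{20}\qquad\text{and}\qquad\tau\ge\wtau_{\max}.
\end{equation}

\subsection{Analysis of Gradient Receiving Process}

The first result is expressed through the order in which gradients arrive.

\begin{theorem}\label{th:receive}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $\tau$ be a period for $\gamma$.
\begin{enumerate}
\item[(a)] If Assumption~\ref{as:het} holds and $\tau\ge10(\tau_C-1)$, then
\[
\EE\|\nabla f(\hat x_T)\|^2\le\cO\Big(\frac{F_0}{\gamma T}+L\gamma\sigma^2+L^2\gamma^2\Phi+L^2\gamma^2(\tau_C-1)^2\zeta^2\Big).
\]
\item[(b)] If $\tau^3\ge(\tau_C-1)^2\tau_{\max}$, then, with no assumption on heterogeneity,
\[
\EE\|\nabla f(\hat x_T)\|^2\le\cO\Big(\frac{F_0}{\gamma T}+L\gamma\sigma^2+L^2\gamma^2\Phi\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:receive}. Part (a) places no restriction on the delays. For $\zeta=0$ and a tuned stepsize it gives the rate $LF_0\tau_C/T+\sqrt{LF_0\sigma^2/T}$, which is that of mini-batch SGD with batch size $\tau_C$ and the same number of gradients. For example, take two identical workers with exact gradients, one of which reports only near the end of the run. The earlier bounds give $T^{-1/2}$, or $T^{-2/3}$ with bounded gradients. Part (a) gives $T^{-1}$.

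Part (b) strengthens \cite[Theorem~1]{asgrad}. It drops the delay variance, and for jobs assigned at the current model its stepsize condition is weaker (Remark~\ref{rem:compare}).

\subsection{Analysis of Gradient Assigning Process}

Our main result is expressed through the order of assignment, which the server chooses.

\begin{theorem}\label{th:assign}
Let Assumptions~\ref{as:smooth}, \ref{as:noise} and~\ref{as:het} hold, and let $\tau\ge10(\tau_C-1)$ be a period for $\gamma$. Then
\[
\EE\|\nabla f(\hat x_T)\|^2\le\cO\Big(\frac{F_0}{\gamma T}+L\gamma\sigma^2+L^2\gamma^2\widetilde\Phi+L^2\gamma^2(\tau_C-1)^2\zeta^2\Big).
\]
In particular, this holds with $\tau=\lfloor\frac1{30L\gamma}\rfloor$ whenever $30L\gamma\max\{\wtau_{\max},10\tau_C\}\le1$.
\end{theorem}

The proof is in Section~\ref{sec:assign}. Up to an absolute constant, the range of stepsizes is that of \cite[Theorem~2]{asgrad}. That theorem assumes bounded gradients, has $G$ in place of $\zeta$, and includes the delay variance. The rates in Table~\ref{tab:rates} follow by estimating $\widetilde\Phi$ and tuning $\gamma$.

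\subsection{Lower Bounds}

The last term of Theorem~\ref{th:assign} cannot be removed by a better choice of workers.

\begin{theorem}\label{th:lower}
Let $L,F>0$, $\sigma,\zeta\ge0$, $n\ge2$ and $T\ge4\tau_C$. For every standard rule and every $\gamma>0$, there are quadratics $f_i$ on $\R$, a starting point with $F_0\le F$, noise and an order of arrival, satisfying Assumptions~\ref{as:smooth}--\ref{as:het}, such that
\[
\EE\|\nabla f(\hat x_T)\|^2\ge\Omega\bigg(\min\bigg\{LF,\ \frac{LF\tau_C}T+\Big(\frac{LF\sigma^2}T\Big)^{1/2}+\Big(\frac{LF\tau_C\zeta}T\Big)^{2/3}\bigg\}\bigg).
\]
For random asynchronous SGD, the same holds with $\sigma^2+\zeta^2$ in place of $\sigma^2$.
\end{theorem}

The level $LF$ is trivial, since $\|\nabla f(x_0)\|^2\le2LF_0$. Below it, Theorem~\ref{th:lower} matches our upper bounds for homogeneous data, for random assignment, and for shuffled assignment with $n\le\tau_C$. In the last case, even a fixed cyclic order is optimal among standard rules.

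Without Assumption~\ref{as:het}, the maximum delay does matter, to the extent stated in Theorem~\ref{th:receive}(b).

\begin{theorem}\label{th:threshold}
Let $\frac1{60}\le L\gamma\tau\le\frac1{20}$ and $1\le\tau_C-1\le\tau$, and let $\tau_{\max}$ be a positive multiple of $2\tau$. There are three $L$-smooth quadratics on $\R^2$, a horizon $T$ and a run of a standard rule with delays at most $\tau_{\max}$, for which $F_0>0$, $\sigma=\Phi=0$ and
\[
\EE\|\nabla f(\hat x_T)\|^2\ge\Omega\Big(\frac{(\tau_C-1)^2\tau_{\max}}{\tau^3}\cdot\frac{F_0}{\gamma T}\Big).
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:lower}.

\section{Conclusion}

Under bounded heterogeneity, the worst-case rate of asynchronous SGD with a constant stepsize depends on the concurrency and not on the maximum delay. This requires neither bounded gradients nor any special treatment of stale updates. Our results count iterations and concern a randomly chosen iterate. They make no claim about the last iterate, which one stale gradient can spoil, or about wall-clock time, which depends on the queues that form at slow workers.

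\appendix

\section{Useful Lemmas}

Throughout the appendix, $c\eqdef\tau_C-1$. The norm of a finite real sequence is its Euclidean norm.

\begin{lemma}[Schur's test]\label{lem:schur}
If a nonnegative matrix $M$ has row sums at most $R$ and column sums at most $S$, then $\|Mv\|\le\sqrt{RS}\,\|v\|$ for all $v$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $(Mv)_k^2\le R\sum_lM_{kl}v_l^2$. Sum over $k$.
\end{proof}

We say that job $j$ \emph{crosses} $s$ if $s_j<s$ and the job is not received before step $s$.

\begin{lemma}\label{lem:cross}
At most $c$ jobs cross any $s\in\{0,\dots,T\}$. For any interval of $m$ steps, at most $m+c$ jobs are assigned in it, and the sets of jobs assigned and received in it have a symmetric difference of size at most $2c$.
\end{lemma}
\begin{proof}
No job crosses $0$. A job crossing $s\ge1$ is active at step $s-1$ and is not the one received at that step, so there are at most $\tau_C-1$ such jobs. Now consider the steps $t_1,\dots,t_2$. A job received but not assigned in them crosses $t_1$. A job assigned but not received in them crosses $t_2+1$.
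\end{proof}

\begin{lemma}\label{lem:tune}
Let $\Lambda>0$, $B_1,B_2\ge0$, and let $\tau_0$ be a positive integer. Some positive multiple $\tau$ of $\tau_0$ satisfies
\[
\Lambda\tau+B_1/\tau+B_2^2/\tau^2\le\Lambda\tau_0+2\sqrt{\Lambda B_1}+2(\Lambda B_2)^{2/3}.
\]
\end{lemma}
\begin{proof}
Take the smallest positive multiple that is at least $\max\{(B_1/\Lambda)^{1/2},(B_2^2/\Lambda)^{1/3}\}$.
\end{proof}

\section{Proofs for Analysis of Gradient Receiving Process}\label{sec:receive}

Let Assumption~\ref{as:smooth} and \eqref{eq:period} hold. Put $z_k\eqdef x_{k\tau}$ for $0\le k<K$. For $t\in I_k$, the update is
\begin{equation}\label{eq:split}
x_{t+1}=x_t-\gamma\big(\nabla f(z_k)+u_t+r_t\big),
\end{equation}
where
\[
u_t\eqdef h_{i_t}(z_k)+e_t,\qquad r_t\eqdef\nabla f_{i_t}(x_{\pi_t})-\nabla f_{i_t}(z_k).
\]
Define sequences indexed by $0\le k<K$:
\[
a_k\eqdef\|\nabla f(z_k)\|,\quad q_k\eqdef\frac1\tau\Big\|\sum_{t\in I_k}u_t\Big\|,\quad\delta_k\eqdef\frac1\tau\sum_{t\in I_k}\|r_t\|,\quad v_k\eqdef a_k+q_k+\delta_k.
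\]
Define also
\[
\eta_t\eqdef\frac1\tau\Big\|\sum_{s=k\tau}^{t-1}u_s\Big\|\quad(t\in I_k),\qquad\bar\eta_k\eqdef\frac1\tau\sum_{t\in I_k}\eta_{\pi_t}.
\]
We treat the two parts of Theorem~\ref{th:receive} together.
\begin{itemize}
\item In \emph{case (a)}, Assumption~\ref{as:het} holds and $\tau\ge10c$. We set $Z\eqdef c\zeta/\tau$.
\item In \emph{case (b)}, $\tau^3\ge c^2\tau_{\max}$. We set $Z\eqdef0$.
\end{itemize}
Since $\tau_{\max}\ge c$, we have $c\le\tau$ in both cases.

\subsection{Key Lemmas}

The first three lemmas hold for every realization of the run. None of the four uses Assumption~\ref{as:noise}.

\begin{lemma}\label{lem:move}
For $t\in I_k$,
\[
L\|x_t-z_k\|\le\frac{v_k+\eta_t}{20},\qquad\|\nabla f(x_t)\|\le\frac{21v_k+\eta_t}{20}.
\]
For $k\le K-2$ we also have $L\|z_{k+1}-z_k\|\le v_k/20$.
\end{lemma}
\begin{proof}
Summing \eqref{eq:split} gives $\|x_t-z_k\|\le\gamma\tau(a_k+\eta_t+\delta_k)$ and $\|z_{k+1}-z_k\|\le\gamma\tau v_k$. Now use $L\gamma\tau\le1/20$ and $\|\nabla f(x_t)\|\le a_k+L\|x_t-z_k\|$.
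\end{proof}

\begin{lemma}\label{lem:descent}
With $A\eqdef\sqrt{2F_0/(\gamma\tau)}$, we have $\|v\|\le A+2\|q\|+2\|\delta\|$.
\end{lemma}
\begin{proof}
Let $\Delta_k\eqdef\frac1\tau\sum_{t\in I_k}(u_t+r_t)$, so that $\|\Delta_k\|\le q_k+\delta_k$. For $k\le K-2$, \eqref{eq:split} gives
\[
z_{k+1}=z_k-\gamma\tau\big(\nabla f(z_k)+\Delta_k\big).
\]
For the last block, which may be incomplete, we use this formula to define an auxiliary point $z_K$. Smoothness and $L\gamma\tau\le1$ give, for every $k<K$,
\begin{align*}
f(z_{k+1})&\le f(z_k)-\gamma\tau\langle\nabla f(z_k),\nabla f(z_k)+\Delta_k\rangle+\frac{\gamma\tau}2\|\nabla f(z_k)+\Delta_k\|^2\\
&=f(z_k)-\frac{\gamma\tau}2a_k^2+\frac{\gamma\tau}2\|\Delta_k\|^2.
\end{align*}
Summing and using $f(z_K)\ge f^*$, we get $\|a\|^2\le A^2+\|q+\delta\|^2$. Hence $\|a\|\le A+\|q\|+\|\delta\|$, and the claim follows from $v=a+q+\delta$.
\end{proof}

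The next lemma is the central step.

\begin{lemma}\label{lem:stale}
In cases (a) and (b),
\[
\|\delta\|\le\tfrac38\|v\|+\tfrac1{20}\|\bar\eta\|+2\sqrt K\,Z.
\]
\end{lemma}
\begin{proof}
Let $t\in I_k$ and $\pi_t\in I_l$, so $l\le k$. We have $\|r_t\|\le L\|x_{\pi_t}-z_k\|$. Passing through $z_l,\dots,z_k$ and applying Lemma~\ref{lem:move}, we obtain
\begin{equation}\label{eq:rsmooth}
\|r_t\|\le\frac{\eta_{\pi_t}}{20}+
\begin{cases}
\frac1{20}v_k&\text{if }l=k,\\[2pt]
\frac1{10}\sum_{m=l}^{k-1}v_m&\text{if }l<k.
\end{cases}
\end{equation}
Call the job received at step $t$ \emph{late} if $l\le k-2$. In each case we will find a sequence $\lambda$, accounting for the late jobs, such that
\begin{equation}\label{eq:deltak}
\delta_k\le\frac{\bar\eta_k+v_k+2v_{k-1}}{20}+\lambda_k,\qquad v_{-1}\eqdef0.
\end{equation}
By \eqref{eq:rsmooth}, the first term covers all jobs that are not late. It also covers a summand $\eta_{\pi_t}/20$ for each late job.

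\emph{Counting late jobs.} Let $M_{kl}$ be the number of late jobs received in $I_k$ whose model index lies in $I_l$. Such a job is assigned no later than step $\pi_t+\wtau_{\max}<(l+2)\tau$, and is received no earlier than step $k\tau$. Therefore
\begin{equation}\label{eq:crosses}
\text{it crosses }m\tau\text{ for every integer }m\text{ with }l+2\le m\le k.
\end{equation}
All jobs counted in row $k$ cross $k\tau$, and all jobs counted in column $l$ cross $(l+2)\tau$. By Lemma~\ref{lem:cross}, every row sum and every column sum of $M$ is at most $c$.

\emph{Case (a).} For a late job we do not use \eqref{eq:rsmooth}. Instead, Assumption~\ref{as:het} and Lemma~\ref{lem:move} give
\[
\|r_t\|\le\|\nabla f(x_{\pi_t})\|+\|\nabla f(z_k)\|+2\zeta\le\frac{\eta_{\pi_t}}{20}+\frac{21}{20}v_l+v_k+2\zeta.
\]
So \eqref{eq:deltak} holds with $\lambda_k=\frac1\tau\big(\frac{21}{20}(Mv)_k+cv_k+2c\zeta\big)$. By Lemma~\ref{lem:schur} and $c/\tau\le1/10$,
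\[
\|\lambda\|\le\frac{41c}{20\tau}\|v\|+2\sqrt K\,Z\le\frac{41}{200}\|v\|+2\sqrt K\,Z.
\]

\emph{Case (b).} Let $N_{km}\eqdef\sum_{l\le m}M_{kl}$ for $m<k$, and $N_{km}\eqdef0$ otherwise. By \eqref{eq:rsmooth}, inequality \eqref{eq:deltak} holds with $\lambda=Nv/(10\tau)$.

A late job satisfies $\tau_{\max}\ge t-\pi_t>(k-l-1)\tau\ge(k-l)\tau/2$. Hence row $k$ of $N$ has sum $\sum_l(k-l)M_{kl}\le2c\tau_{\max}/\tau$. By \eqref{eq:crosses}, a job counted in column $m$ of $N$ crosses $(m+1)\tau$ if $k=m+1$, and crosses $(m+2)\tau$ if $k\ge m+2$. Hence the column sums are at most $2c$. Lemma~\ref{lem:schur} gives
\[
\|\lambda\|\le\frac{2c\sqrt{\tau_{\max}/\tau}}{10\tau}\|v\|\le\frac15\|v\|.
\]

In both cases, the claim follows from \eqref{eq:deltak} and $\frac3{20}+\frac{41}{200}\le\frac38$.
\end{proof}

We now take expectations. Define
\[
V_k\eqdef\max_{s\in I_k}\EE\Big\|\sum_{t=k\tau}^su_t\Big\|^2,\qquad V\eqdef\frac1K\sum_kV_k,\qquad\cG\eqdef\frac1K\sum_k\max_{t\in I_k}\EE\|\nabla f(x_t)\|^2.
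\]

\begin{lemma}\label{lem:master}
In cases (a) and (b),
\[
\frac12\,\EE\|\nabla f(\hat x_T)\|^2\le\cG\le\frac{150F_0}{\gamma T}+\frac{300V}{\tau^2}+1200Z^2.
\]
\end{lemma}
\begin{proof}
The first inequality holds because $|I_k|/T\le\min\{1,\tau/T\}\le2/K$.

Insert Lemma~\ref{lem:stale} into Lemma~\ref{lem:descent} and move $\frac34\|v\|$ to the left. This gives
\begin{equation}\label{eq:pathwise}
\|v\|\le4A+8\|q\|+\tfrac25\|\bar\eta\|+16\sqrt K\,Z.
\end{equation}
By definition, $\EE q_k^2\le V_k/\tau^2$, and $\EE\eta_s^2\le V_l/\tau^2$ for every fixed $s\in I_l$. The indices $\pi_t$ are random, so we pass to the deterministic indices $\alpha_j$ before taking expectations. By Cauchy--Schwarz, and since each job is received at most once,
\[
\|\bar\eta\|^2\le\frac1\tau\sum_{t<T}\eta_{\pi_t}^2\le\frac1\tau\sum_j\eta_{\alpha_j}^2.
\]
A job with $\alpha_j\in I_l$ has $l\tau\le s_j<(l+2)\tau$. By Lemma~\ref{lem:cross}, there are at most $2\tau+c\le3\tau$ such jobs. Thus $\EE\|\bar\eta\|^2\le3KV/\tau^2$. Squaring \eqref{eq:pathwise} and using $K\tau\ge T$, we get
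\[
\frac1K\EE\|v\|^2\le\frac{128F_0}{\gamma T}+\frac{258V}{\tau^2}+1024Z^2.
\]
Finally, Lemma~\ref{lem:move} and Cauchy--Schwarz give $\|\nabla f(x_t)\|^2\le\frac{22}{400}(21v_k^2+\eta_t^2)$ for $t\in I_k$. Hence $\cG\le1.155\,\EE\|v\|^2/K+0.055\,V/\tau^2$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:receive}}

\begin{proof}
Under Assumption~\ref{as:noise}, the $e_t$ are orthogonal in $L^2$. Hence $V_k\le2\sigma_{k,\tau}^2+2\tau\sigma^2$, and Lemma~\ref{lem:master} gives
\begin{equation}\label{eq:receive}
\frac12\,\EE\|\nabla f(\hat x_T)\|^2\le\cG\le\frac{150F_0}{\gamma T}+\frac{600\sigma^2}\tau+\frac{600\Phi}{\tau^2}+1200Z^2.
\end{equation}
Both parts follow from $1/\tau\le60L\gamma$.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~1 of \cite{asgrad} assumes $20L\gamma\sqrt{\tau_{\max}\tau_C}\le1$ and takes $\tau=\lfloor\frac1{20L\gamma}\rfloor\ge1$. Then $c^2\le\tau_{\max}\tau_C<(\tau+1)^2$, so $c\le\tau$. If $\tau_{\max}\le\tau$, the condition of part (b) follows at once. Otherwise $\tau_C\le\tau$, and
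\[
c^2\tau_{\max}=\frac{(\tau_C-1)^2}{\tau_C}\,\tau_C\tau_{\max}\le\frac{(\tau-1)^2}\tau(\tau+1)^2\le\tau^3.
\]
\end{remark}

\subsection{Convergence Guarantees in Special Cases}

In the tuned rates we assume $F_0>0$, write $\Lambda=LF_0/T$, and take $\gamma=1/(20L\tau)$. The period $\tau$ is given by Lemma~\ref{lem:tune}, with $\tau_0=10\tau_C$ unless stated otherwise. Then $F_0/(\gamma T)=20\Lambda\tau$, and $\gamma$ does not depend on the delays.

\begin{proposition}\label{prop:pure}
Under Assumptions~\ref{as:smooth}--\ref{as:het}, pure asynchronous SGD with a tuned constant stepsize satisfies
\[
\EE\|\nabla f(\hat x_T)\|^2\le\cO\big(\Lambda\tau_C+\sqrt{\Lambda\sigma^2}+\zeta^2\big).
\]
The same holds for every instance of Algorithm~\ref{alg} with $\wtau_{\max}=0$.
\end{proposition}
\begin{proof}
In \eqref{eq:receive} we have $\Phi\le\tau^2\zeta^2$ and $Z\le\zeta$. Apply Lemma~\ref{lem:tune} with $B_1=\sigma^2$ and $B_2=0$.
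\end{proof}

\section{Proofs for Analysis of Gradient Assigning Process}\label{sec:assign}

\subsection{Proof of Theorem~\ref{th:assign}}

\begin{proof}
Fix $s\in I_k$. By Lemma~\ref{lem:cross}, the sums defining $\sigma_{k,\tau}^2$ and $\widetilde\sigma_{k,\tau}^2$ differ by at most $2c$ terms in every realization. Each term has norm at most $\zeta$. Therefore $\Phi\le2\widetilde\Phi+8c^2\zeta^2$, and \eqref{eq:receive} becomes
\begin{equation}\label{eq:assign}
\frac12\,\EE\|\nabla f(\hat x_T)\|^2\le\cG\le\frac{150F_0}{\gamma T}+\frac{600\sigma^2}\tau+\frac{1200\widetilde\Phi}{\tau^2}+\frac{6000c^2\zeta^2}{\tau^2}.
\end{equation}
The bound follows from $1/\tau\le60L\gamma$. Under the last condition of the theorem, $\tau=\lfloor\frac1{30L\gamma}\rfloor$ is at least $\max\{\wtau_{\max},10\tau_C\}$ and satisfies \eqref{eq:period}.
\end{proof}

\subsection{Convergence Guarantees in Special Cases}

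\subsubsection{Random Asynchronous SGD}

\begin{proposition}\label{prop:random}
Under Assumptions~\ref{as:smooth}--\ref{as:het}, random asynchronous SGD with a tuned constant stepsize satisfies
\[
\EE\|\nabla f(\hat x_T)\|^2\le\cO\big(\Lambda\tau_C+\sqrt{\Lambda(\sigma^2+\zeta^2)}+(\Lambda\tau_C\zeta)^{2/3}\big).
\]
\end{proposition}
\begin{proof}
Consider the sum defining $\widetilde\sigma_{k,\tau}^2$. The initial jobs, present only for $k=0$, contribute a vector of norm at most $\tau_C\zeta$. The other jobs form a deterministic set of size at most $\tau+c\le2\tau$. Their workers are drawn after $z_k$ is determined, so, given $z_k$, the vectors $h_{w_j}(z_k)$ are independent and centered. Thus $\widetilde\Phi\le2\tau_C^2\zeta^2+4\tau\zeta^2$. Apply \eqref{eq:assign} and Lemma~\ref{lem:tune} with $B_1=\sigma^2+\zeta^2$ and $B_2=\tau_C\zeta$.
\end{proof}

\begin{remark}
As in \cite{clip}, smoothness of $f$ alone suffices here. Apply Lemma~\ref{lem:master} with every $f_i$ replaced by $f$ and with $e_t$ replaced by $e_t+h_{i_t}(x_{\pi_t})$. The iterates are unchanged and $Z=0$. For non-initial jobs, the vectors $h_{w_j}(x_{\alpha_j})$ are martingale differences in $j$, bounded by $\zeta$. Lemma~\ref{lem:cross} then gives $V=\cO(\tau\sigma^2+\tau\zeta^2+\tau_C^2\zeta^2)$, and the same rate follows.
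\end{remark}

\subsubsection{Shuffled Asynchronous SGD}

\begin{proposition}\label{prop:shuffled}
Under Assumptions~\ref{as:smooth}--\ref{as:het}, shuffled asynchronous SGD with arbitrary permutations and a tuned constant stepsize satisfies
\[
\EE\|\nabla f(\hat x_T)\|^2\le\cO\big(\Lambda\tau_C+\sqrt{\Lambda\sigma^2}+(\Lambda(\tau_C+n)\zeta)^{2/3}\big).
\]
If each permutation is drawn uniformly and independently of the past when it is first needed, then a tuned constant stepsize also achieves
\[
\EE\|\nabla f(\hat x_T)\|^2\le\cO\big(\Lambda(\tau_C+n)+\sqrt{\Lambda\sigma^2}+(\Lambda(\tau_C+\sqrt n)\zeta)^{2/3}\big).
\]
\end{proposition}
\begin{proof}
Complete permutations contribute zero to the sum defining $\widetilde\sigma_{k,\tau}^2$. What remains consists of at most two incomplete permutations and possibly the initial jobs. So $\widetilde\Phi\le(\tau_C+2n)^2\zeta^2$, and the first bound follows from \eqref{eq:assign} and Lemma~\ref{lem:tune}.

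For the second bound, take $\tau_0=n\lceil10\tau_C/n\rceil\le10\tau_C+n$, so that $n$ divides $\tau$. A new permutation then starts at step $k\tau+1$. What remains of the sum is now at most $\tau_C$ jobs assigned at step $k\tau$, together with a prefix of fixed length of a uniform permutation $\chi$ independent of $z_k$. For $l\ne m$, the identity $\sum_ih_i=0$ gives
\[
\EE\big[\langle h_{\chi(l)}(z_k),h_{\chi(m)}(z_k)\rangle\mid z_k\big]=-\frac1{n(n-1)}\sum_i\|h_i(z_k)\|^2\le0.
\]
Hence the prefix has second moment at most $n\zeta^2$, and $\widetilde\Phi\le2(\tau_C^2+n)\zeta^2$. Conclude as before.
\end{proof}

For $\tau_C=1$ and $\sigma=0$, the second bound is the known rate of random reshuffling \cite{rr}.

\subsubsection{Variants with waiting}

\begin{proposition}
Run the pure or random variant with waiting for $Q$ rounds of $b$ gradients. Then Proposition~\ref{prop:pure} or~\ref{prop:random}, respectively, holds with $\Lambda=LF_0/(Qb)$ for a point drawn uniformly from the server models $x_0,x_b,\dots,x_{(Q-1)b}$.
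\end{proposition}
\begin{proof}
Both proofs bound $\cG$, and both apply unchanged to this timetable with $T=Qb$. Since $b\le\tau_C\le\tau$, a block contains at most $2\tau/b$ multiples of $b$. The output index therefore lies in a given block with probability at most $\min\{1,2\tau/T\}\le4/K$. Its expected squared gradient norm is at most $4\cG$.
\end{proof}

\subsubsection{Data-dependent delays}

Let $\xi_j$ be the noise of job $j$, regarded as drawn when the job is assigned. For an unbiased oracle with fresh samples, $(\xi_j)$ is a martingale difference sequence in $j$, even if the order of arrival depends on the samples of the active jobs.

\begin{proposition}\label{prop:dependent}
In place of Assumption~\ref{as:noise}, suppose that $(\xi_j)$ is a martingale difference sequence with $\EE\|\xi_j\|^2\le\sigma^2$ and $(\EE\|\xi_j\|^p)^{1/p}\le\bar\sigma$, for some $p\in[2,\infty]$. For $p=\infty$, this means $\|\xi_j\|\le\bar\sigma$ almost surely. Then Theorems~\ref{th:receive}(a) and~\ref{th:assign} hold with the additional term $\cO\big((L\gamma(\tau_C-1))^{2-2/p}\bar\sigma^2\big)$.
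\end{proposition}
\begin{proof}
Let $p<\infty$, and let $J_k$ be the set of jobs assigned or received in $I_k$. By Lemma~\ref{lem:cross} and H\"older's inequality, for $s\in I_k$,
\[
\Big\|\sum_{t=k\tau}^se_t-\sum_{j:\,k\tau\le s_j\le s}\xi_j\Big\|\le Y_k\eqdef(2c)^{1-1/p}\Big(\sum_{j\in J_k}\|\xi_j\|^p\Big)^{1/p}.
\]
The second sum on the left has a deterministic index set of size at most $2\tau$, so its second moment is at most $2\tau\sigma^2$. There are at most $2K\tau$ jobs, and each belongs to at most two sets $J_k$. Jensen's inequality gives
\[
\frac1K\sum_k\EE Y_k^2\le(2c)^{2-2/p}(4\tau)^{2/p}\bar\sigma^2\le8\tau^2(c/\tau)^{2-2/p}\bar\sigma^2.
\]
For $p=\infty$, the same bound holds with $Y_k=2c\bar\sigma$. Thus
\[
V\le3\Phi+6\tau\sigma^2+24\tau^2(c/\tau)^{2-2/p}\bar\sigma^2.
\]
Apply Lemma~\ref{lem:master}, and for Theorem~\ref{th:assign} use $\Phi\le2\widetilde\Phi+8c^2\zeta^2$.
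\end{proof}

For $p=\infty$, the tuned rates gain the term $(\Lambda\tau_C\bar\sigma)^{2/3}$. The corresponding terms in \cite{mbew,ordered} involve a bound on the whole stochastic gradient, whereas $\bar\sigma$ bounds only its noise.

\section{Proofs for Lower Bounds}\label{sec:lower}

\subsection{Key Lemma}

\begin{lemma}\label{lem:window}
Run a standard rule from $x_0=0$ on $f_i(x)=\frac L2x^2+\beta_ix$, where $\sum_i\beta_i=0$. For an integer $1\le r<T$, put $U_t\eqdef\sum_{s=t}^{t+r-1}(\beta_{i_s}+e_s)$. In every realization,
\[
\sum_{t=0}^{T-1}f'(x_t)^2\ge\Big(r+\frac2{L\gamma}\Big)^{-2}\ \sum_{t=0}^{T-1-r}U_t^2.
\]
\end{lemma}
\begin{proof}
Let $X^2\eqdef\sum_{t<T}x_t^2$. Each model with index at least $1$ is used by one job, and $x_0=0$. Hence $\sum_{t<T}x_{\pi_t}^2\le X^2$. The update rule gives
\[
U_t=\frac{x_t-x_{t+r}}\gamma-L\sum_{m=0}^{r-1}x_{\pi_{t+m}}.
\]
Taking Euclidean norms over $0\le t\le T-1-r$ yields $\|U\|\le(2/\gamma+rL)X$. Since $f'(x)=Lx$, this is the claim.
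\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Let $W$ be the largest value of $\EE\|\nabla f(\hat x_T)\|^2$ over the instances below, and put $\theta\eqdef\max\{\tau_C,1/(L\gamma)\}$. Unless stated otherwise, there is no noise and jobs arrive in order of assignment.

\emph{Step 1: the optimization term.} Take $f_i(x)=\frac L2x^2$ and $x_0=\sqrt{2F/L}$. The initial jobs arrive first, so $x_t=(1-L\gamma t)x_0$ for $t<\tau_C$. Minimizing over the real number $L\gamma$ shows that
\[
\sum_{t=0}^{\tau_C-1}(1-L\gamma t)^2\ge\tau_C-\frac{3\tau_C(\tau_C-1)}{2(2\tau_C-1)}\ge\frac{\tau_C}4.
\]
Hence $W\ge LF\tau_C/(2T)$.

Next take $f_i(x)=\frac\mu2x^2$ with $\mu=\min\{L,1/(2\gamma T)\}$ and $x_0=\sqrt{2F/\mu}$. By induction, $x_0\ge x_t\ge(1-\gamma\mu t)x_0\ge x_0/2$ for all $t\le T$. Hence $W\ge\mu F/2=\min\{LF/2,F/(4\gamma T)\}$.

If $L\gamma T<4$, this gives $W\ge LF/16$ and the theorem holds. From now on let $L\gamma T\ge4$. Then $\theta\le T/4$, and the two instances give
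\begin{equation}\label{eq:low1}
W\ge\frac{LF\theta}{4T}.
\end{equation}
The remaining instances are those of Lemma~\ref{lem:window}, for which $F_0=0$.

\emph{Step 2: heterogeneity.} Split the workers into two groups. Set $\beta_i=\zeta$ for $i\le\lfloor n/2\rfloor$, and $\beta_i=-\zeta\lfloor n/2\rfloor/\lceil n/2\rceil$ otherwise. Then $\sum_i\beta_i=0$ and $\zeta/2\le|\beta_i|\le\zeta$.

Arrivals proceed in phases of $m=\lceil\tau_C/2\rceil$ steps. At the start of a phase there are $\tau_C$ active jobs. Whatever the server has done, at least $m$ of them belong to the same group. Let the $m$ oldest jobs of that group arrive during the phase.

Take $r=\lceil m/2\rceil\ge\tau_C/4$. The steps $0,\dots,T-2$ contain at least $T/(2m)$ complete phases. Each phase contains $m-r+1\ge m/2$ windows of length $r$, and $|U_t|\ge r\zeta/2$ on each of them. By Lemma~\ref{lem:window},
\begin{equation}\label{eq:low2}
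W\ge\frac{\zeta^2}{16}\Big(\frac r{r+2/(L\gamma)}\Big)^2\ge\frac{\zeta^2}{16}\Big(\frac{\tau_C}{\tau_C+8/(L\gamma)}\Big)^2\ge\frac{\tau_C^2\zeta^2}{1296\,\theta^2}.
\end{equation}

\emph{Step 3: noise.} Take $\beta_i=0$, and let the $e_t$ be independent and uniform on $\{-\sigma,\sigma\}$. Let $r=\lceil\theta\rceil\le2\theta\le T/2$. At least $T/4$ indices satisfy $\tau_C\le t\le T-1-r$, and $\EE U_t^2=r\sigma^2$ for each of them. Since $r+2/(L\gamma)\le3r$, Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:low3}
W\ge\frac{\sigma^2}{36r}\ge\frac{\sigma^2}{72\,\theta}.
\end{equation}
For random assignment, consider also the $\beta_i$ of Step 2, with no noise and with arrivals in order of assignment. The variables $\beta_{i_t}$ with $t\ge\tau_C$ are independent and centered, with variance at least $\zeta^2/4$. The same computation gives $W\ge\zeta^2/(288\,\theta)$.

\emph{Step 4: eliminating $\theta$.} The geometric mean of \eqref{eq:low1} and \eqref{eq:low3} gives $W\ge\Omega(\sqrt{LF\sigma^2/T})$. For random assignment, the same argument gives $W\ge\Omega(\sqrt{LF\zeta^2/T})$. The geometric mean of \eqref{eq:low1} and \eqref{eq:low2}, with weights $2/3$ and $1/3$, gives $W\ge\Omega((LF\tau_C\zeta/T)^{2/3})$. Together with $W\ge LF\tau_C/(2T)$, these bounds prove the theorem.
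\end{proof}

\subsection{Proof of Theorem~\ref{th:threshold}}

\begin{proof}
Put $D=\tau_{\max}/2$, which is a multiple of $\tau$, and $T=D+2\tau$. Let
\[
\mu=\frac1{120\gamma D}\le\frac L2,\qquad\rho=(1-\gamma\mu)^D\le e^{-1/120}\le\frac{120}{121}.
\]
For $x=(y,y')\in\R^2$, define
\[
f_1(x)=f(x)=\frac\mu2y^2+\frac L4(y')^2,\qquad f_{2,3}(x)=f(x)\pm\frac L2(y-\rho)y'.
\]
These functions are $L$-smooth and their mean is $f$. Start from $x_0=(1,0)$, so that $F_0/\gamma=1/(240\gamma^2D)$.

Give $c$ initial jobs to worker $2$, and every other job to worker $1$. There is no noise. The jobs of worker $2$ arrive at steps $D,\dots,D+c-1$. At every other step, the job just assigned to worker $1$ arrives. All delays are less than $2D$.

The first $D$ steps are exact gradient steps, so $x_D=(\rho,0)$. Since $c\le\tau$, all jobs of worker $2$ arrive in the block starting at $D$. As $h_1\equiv0$ and $h_2(x_D)=0$, we have $\Phi=0$.

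The second coordinate of $\nabla f_2(x_0)$ is $L(1-\rho)/2\ge L/242$. Hence the second coordinate of $x_{D+c}$ has magnitude at least $cL\gamma/242$. Each later step multiplies it by $1-L\gamma/2$, and $(1-L\gamma/2)^\tau\ge1/2$. So $\|\nabla f(x_t)\|\ge cL^2\gamma/968$ for $D+c\le t<D+c+\tau\le T$. Using $\tau\ge1/(60L\gamma)$, we obtain
\[
\sum_{t<T}\|\nabla f(x_t)\|^2\ge\frac{c^2L^3\gamma}{60\cdot968^2}=\frac{(L\gamma)^3c^2D}{484^2}\cdot\frac{F_0}\gamma.
\]
Divide by $T$ and use $L\gamma\ge1/(60\tau)$.
\end{proof}

\end{document}
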